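\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathscr A}
\newcommand{\sX}{\mathscr X}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{Two-Player Ergodic McKean--Vlasov Games on the Torus:
Local Solutions of the Master Equations and the Range of the Ergodic Constants}
\author{Claude}
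\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player ergodic McKean--Vlasov games on the two-dimensional torus, with
additive noise and controls, quadratic control costs, and analytic mean-field costs.
The mean-field costs need not be small, convex or monotone. Let $(c_1,c_2)$ be any pair
that strictly exceeds the costs of some stationary control. We prove that the coupled
Master equations have a real-analytic solution with these constants on an invariant open
set of laws, where the closed loop is exponentially stable. If the pair is also strictly
below the players' minmax values in Lipschitz feedback, the local feedback extends to a
Lipschitz Nash equilibrium with a globally attracting invariant measure. This determines
the interior of the set of ergodic constants of stable equilibria. In particular,
stability does not in general select the constants. We compute the minmax values for a
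class of models, and give an example on $\R^2$ with global solutions for an open set of
constants.
\end{abstract}

\section{Introduction}

When the costs of a stochastic differential game depend on the law of the state, dynamic
programming leads to coupled Hamilton--Jacobi--Bellman (HJB) equations on a space of
measures; see, e.g., \cite{BHL}. Song, Wang, Xu and Zhu \cite{SWXZ} introduced these
Master equations for two-player ergodic games. They proved that a classical solution with
a stable closed loop yields a Nash equilibrium, and they constructed solutions in
linear-quadratic models. They also observed that the equations do not determine the
ergodic constants, in contrast with the scalar cell problem \cite{LPV}, and proposed
ergodic stability as the condition that identifies them.

This leaves two basic questions. Do stabilizing classical solutions exist beyond the
linear-quadratic case? If so, which constants occur? We address both for the model
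\begin{equation}\label{eq:X}
dX_t=\big(b(X_t)+\alpha(\mu_t,X_t)\big)\,dt+\sqrt2\,dW_t\quad\text{on }\T^2,
\end{equation}
where $\mu_t$ is the law of $X_t$. Player $i$ chooses the component $\alpha_i$ and pays
the long-run average of $\frac12\mathbb E[\alpha_i^2]+F_i(\mu_t)$. With $j=3-i$ and
$u_i=\frac{\delta v_i}{\delta\mu}(\mu,\cdot)$, the Master equations are
\begin{equation}\label{eq:master}
\int_{\T^2}\Big[\Delta u_i+b\cdot\nabla u_i-\tfrac12(\partial_iu_i)^2
-\partial_ju_i\,\partial_ju_j\Big]d\mu+F_i(\mu)=c_i,\qquad i=1,2.
\end{equation}
We assume that $b$ is smooth and that each $F_i$ is an analytic function of finitely many
polynomials in $\mu$.

The first contribution, Theorem \ref{thm:1}, is an existence theorem for
\eqref{eq:master}. For \emph{every} $c$ that strictly exceeds the costs of some
stationary control, there is an analytic solution on an open set of laws. This set is
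invariant for the closed loop, which converges exponentially on it.

The difficulty is that the linearization of \eqref{eq:master} has the form
$\mathcal Xw_i-Y_jw_j$. Here $\mathcal X$ differentiates along the Fokker--Planck flow,
and the vector field $Y_j$ records the effect of player $j$ on player $i$. This is a wave
system, with symbol $\mathcal X^2-Y_1Y_2$, in which $\mathcal X$ is a space direction
although its flow cannot be reversed. Since $\mathcal X$ is an unbounded vector field,
the Cauchy--Kovalevskaya theorem does not apply. We take the coordinates along $Y_1$ and
$Y_2$ to be complex conjugates of each other. The $Y$-terms then form an elliptic,
skew-adjoint Dirac operator, and the diffusion supplies coercivity. We solve the
resulting problem and return to real measures by analytic continuation.

The second contribution, Theorem \ref{thm:2}, is global. Suppose that each $c_i$ is also
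strictly below the minmax value that the opponent can enforce by Lipschitz feedback. Then
the local feedback extends to a Lipschitz Nash equilibrium on the whole space of laws.
Every closed-loop trajectory enters, in bounded time, the set where \eqref{eq:master}
holds. On that set the $v_i$ are, up to constants, the values of the auxiliary game of
\cite{SWXZ}. The pairs $c$ obtained in this way form exactly the interior of the set of
ergodic constants of stable equilibria. For the periodic analogue of the introductory
model of \cite{SWXZ}, this interior is nonempty if and only if each player's cost depends
on the other's state (Proposition \ref{prop:1}).

Continua of Markov equilibria are known for deterministic games with one state variable,
where the HJB system is an ordinary differential equation. See Tsutsui and Mino
\cite{TM}, whose solutions are also local, and \cite{BP,Ro,JW}. Folk theorems for
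stochastic differential games use strategies with memory \cite{BCR,CR}, whereas our
strategies are stationary and Lipschitz. Stationary equilibria of discounted mean-field
type games in discrete time are constructed in \cite{LL}. For the ergodic problem with a
single controller, see \cite{CM,BJ}.

Several tools are borrowed. Changing the type of an equation by complexification is
classical \cite{Ga}. Negative Sobolev spaces are used for HJB equations on measures in,
e.g., \cite{DJS}. We prove analyticity by the parameter trick of \cite{An,EPS}. Lemma
\ref{lem:dual} adapts the duality argument of \cite{CM}, and the patching of feedbacks
follows \cite{Ar}.

Section \ref{sec:general} formulates the game and proves the two theorems. Section
\ref{sec:examples} treats two explicit models, and Section \ref{sec:conclusion} lists
what remains open.

Throughout, $\T=\R/2\pi\mathbb Z$ and $\{i,j\}=\{1,2\}$. We write $\cP$ for the compact
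space of probability measures on $\T^2$ with the distance $\mathbb W_1$, and
$\cL_0=\Delta+b\cdot\nabla$. Measures are identified with their densities when these
exist. Inequalities in $\R^2$ hold componentwise. The positive constants $C$ and $\kappa$
may change from line to line.

\section{The Ergodic Game with General Mean-Field Costs}\label{sec:general}

\subsection{Problem Setup}

A \emph{polynomial} on $\cP$ is a function $\mu\mapsto\int k\,d\mu^{\otimes n}$ with a
smooth kernel $k$.

\begin{assumption}\label{asm}
The drift $b:\T^2\to\R^2$ is smooth. Each $F_i$ is a real-analytic function of finitely
many polynomials on $\cP$.
\end{assumption}

A \emph{feedback} of a player is a Lipschitz function $\cP\times\T^2\to\R$. For each pair
of feedbacks, \eqref{eq:X} is well posed from every initial law. A deviating player is
not restricted to feedbacks.

\begin{definition}
A \emph{deviation} of player $i$ against a feedback $\alpha_j$ consists of a continuous
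curve $(\mu_t)_{t\ge0}$ in $\cP$ and a Borel function $\beta_t(x)$ such that
\[
\partial_t\mu_t=\cL_0^*\mu_t-\partial_i(\beta_t\mu_t)
-\partial_j(\alpha_j(\mu_t,\cdot)\mu_t)
\]
in distributions, and such that
\[
J_i^T:=\int_0^T\Big(\frac12\int\beta_t^2\,d\mu_t+F_i(\mu_t)\Big)dt
\]
is finite for all $T$. Its ergodic cost is $\hat J_i=\limsup_{T\to\infty}J_i^T/T$.
\end{definition}

Any adapted, locally square integrable control $\alpha_{i,t}$ gives a deviation with the
same laws and no greater cost, by taking $\beta_t(x)=\mathbb E[\alpha_{i,t}\mid X_t=x]$.

\begin{definition}
A pair of feedbacks $\alpha^*$ is a \emph{stable Nash equilibrium} with \emph{ergodic
constants} $c$ if the following hold.
\begin{itemize}
\item[(i)] There is $\mu_\infty^*\in\cP$ such that, from every initial law, the closed
loop converges to $\mu^*_\infty$ and has ergodic costs $c$.
\item[(ii)] For $i=1,2$, every deviation against $\alpha_j^*$ has $\hat J_i\ge c_i$.
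\end{itemize}
The set of all such $c$ is denoted by $\mathcal C$.
\end{definition}

For a bounded vector field $a$ on $\T^2$, let $m^a$ be the invariant law of
$\cL_0+a\cdot\nabla$, and put
\[
\bar\ell_i(a)=\frac12\int a_i^2\,dm^a+F_i(m^a).
\]
The density $m^a$ is positive, and it is smooth if $a$ is. If $a^n\to a$ weakly-$*$ in
$L^\infty$, then $m^{a^n}\to m^a$ uniformly. Indeed, the densities are bounded in every
$W^{1,p}$, $p<\infty$, and the invariant law of the limit is unique.

We call $c$ \emph{strictly feasible} if $c>\bar\ell(a)$ for some smooth $a$. The
\emph{minmax value} of player $i$ is
\[
\bar c_i=\sup_{\alpha_j}\ \inf\big\{\hat J_i:\text{ deviations against the feedback }
\alpha_j,\text{ from any initial law}\big\}.
\]

\subsection{Flat Derivatives and the Chain Rule}

For $k\ge1$, let $H^k$ be the Sobolev space on $\T^2$ modulo constants. Its dual $H^{-k}$
consists of distributions of mass zero, and $\la f,y\ra$ denotes the pairing. Differences
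of probability measures lie in $H^{-2}$. The $H^{-4}$ distance on $\cP$ is at most
$C\mathbb W_1$ and induces the same topology.

We call a function $\Phi$ on an open subset of $\cP$ of class $C^1$, or analytic, if it
has such an extension to a neighbourhood in the affine space modelled on $H^{-4}$. Its
differential $D\Phi(\mu)\in H^4$ is the flat derivative
$\frac{\delta\Phi}{\delta\mu}(\mu,\cdot)$, and is $C^2$ in $x$. Define
\[
\cH_i(\mu,u,a_j)=\int\Big[\cL_0u+a_j\,\partial_ju-\tfrac12(\partial_iu)^2\Big]d\mu
+F_i(\mu),
\]
which is affine in $a_j$. Along a deviation, $\mu_t$ is locally absolutely continuous in
$H^{-4}$. For $\Phi$ of class $C^1$, the chain rule and completion of the square give
\begin{equation}\label{eq:chain}
J_i^T+\Phi(\mu_T)-\Phi(\mu_0)=\int_0^T\Big[\cH_i\big(\mu_t,D\Phi,\alpha_j(\mu_t,\cdot)\big)
+\frac12\int(\beta_t+\partial_iD\Phi)^2d\mu_t\Big]dt,
\end{equation}
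where $D\Phi$ is evaluated at $\mu_t$.

\subsection{Master equations with prescribed constants}\label{sec:local}

Given $v=(v_1,v_2)$, set $\alpha_i^v(\mu,\cdot)=-\partial_iDv_i(\mu)$. Then
\eqref{eq:master} reads $\cH_i(\mu,Dv_i,\alpha_j^v)=c_i$.

\begin{theorem}\label{thm:1}
Let Assumption \ref{asm} hold and let $c$ be strictly feasible. Then there are a nonempty
open set $O\subset\cP$ and real-analytic functions $v_1,v_2$ on $O$ such that
\begin{itemize}
\item[(i)] the Master equations \eqref{eq:master} hold at every $\mu\in O$;
\item[(ii)] $\alpha^v$ is Lipschitz on $O\times\T^2$, and its closed loop leaves $O$
invariant;
\item[(iii)] this closed loop has a unique invariant law $\mu^*_\infty\in O$, which
attracts $O$ exponentially fast in $H^{-4}$.
\end{itemize}
\end{theorem}

We first choose a stationary state with cost $c$. Around it we construct an approximate
solution, and then we correct it.

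\subsubsection{A stationary state with cost $c$}

Given smooth functions $\phi_1,\phi_2$, put
\[
a^0=-(\partial_1\phi_1,\partial_2\phi_2),\qquad m=m^{a^0},\qquad
\cL=\cL_0+a^0\cdot\nabla,
\]
and
\[
\cE_k(f,h)=\int\partial_kf\,\partial_kh\,dm,\qquad\cE=\cE_1+\cE_2.
\]
Let $\operatorname{div}_mh=m^{-1}\operatorname{div}(mh)$ and
$\Delta_m=\operatorname{div}_m\nabla$. We norm $H^k$ by
$\|f\|_k=\|(-\Delta_m)^{k/2}f\|_{L^2(m)}$, so that $\|f\|_1^2=\cE(f,f)$.

Define $M_k$ on $H^1$ by $\cE(M_kf,h)=\cE_k(f,h)$. These operators are $\cE$-symmetric
and nonnegative, and $M_1+M_2=I$. By elliptic regularity they preserve smoothness.
Finally, set $\eta_j=M_j\phi_i$.

\begin{lemma}\label{lem:base}
One can choose $\phi_1,\phi_2$ so that $\bar\ell(a^0)=c$ and
\begin{itemize}
\item[(a)] $\partial_{12}\phi_1$ and $\partial_{12}\phi_2$ are linearly independent;
\item[(b)] there are smooth $p_1,p_2$ with $\cE(p_k,\eta_k)=0$ such that
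\[
\sigma_2\,\cE_1(f,p_1)+\sigma_1\,\cE_2(f,p_2)>0\qquad
\text{for }f=\sigma_1\eta_1+\sigma_2\eta_2,\quad\sigma\in\R^2\setminus\{0\}.
\]
\end{itemize}
In particular, $\eta_1$ and $\eta_2$ are linearly independent.
\end{lemma}

\begin{proof}
Take a smooth $a$ with $\bar\ell(a)<c$, and let $\bar m=m^a$. Subtract from $a_i$ a
function $h_i(x_j)/\bar m$ so that the result has integral zero in $x_i$. This does not
change $\partial_i(\bar ma_i)$, so it preserves the invariant law. It is an orthogonal
projection in $L^2(\bar m)$, so it does not raise the cost. We may therefore assume that
$a_i=-\partial_i\psi_i$ with $\psi_i$ smooth.

For $\tau\in(0,\infty)^2$ set
\[
\phi_i=\psi_i+\sqrt{\tau_i}\,e_i,\qquad e_1=\tfrac1n\cos n(x_1+x_2),\qquad
e_2=\tfrac1n\cos n(x_1-x_2).
\]
As $n\to\infty$, we have $m\to\bar m$ uniformly and
$\bar\ell(a^0)\to\bar\ell(a)+\tau/4$, locally uniformly in $\tau$. For each $n$ the cost
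is continuous in $\tau$. By Brouwer's theorem, for large $n$ there is $\tau=\tau^n$ with
$\bar\ell(a^0)=c$ and $\tau^n\to4(c-\bar\ell(a))>0$. The functions
$\partial_{12}\phi_i/n$ are asymptotically orthogonal in $L^2$, with norms bounded below.
This gives (a).

Next,
\[
\cE_1(e_1,f)-\cE_2(e_1,f)=-\int\sin n(x_1+x_2)\,(\partial_1-\partial_2)f\,dm
=o(1)\|f\|_1 .
\]
To see this, replace $m$ by $\bar m$, integrate by parts, and use the compact embedding
of $H^1$ in $L^2$. The same argument applies to $e_2$. Hence
$\cE_k(e_l,f)=\frac12\cE(e_l,f)+o(1)\|f\|_1$ for all $k,l$. Moreover,
\[
\cE(e_i,\eta_j)=\cE_j(e_i,\phi_i)=\tfrac12\sqrt{\tau_i}+o(1),\qquad
\cE(e_i,\eta_i)=\cE_i(e_i,\phi_j)=o(1).
\]
In particular the bounded norms $\|\eta_k\|_1$ are also bounded below. Let $p_i$ be $e_i$
minus its $\cE$-projection on $\eta_i$, so that $\|p_i-e_i\|_1\to0$. The form in (b) then
equals $\frac14(\sqrt{\tau_1}\,\sigma_2^2+\sqrt{\tau_2}\,\sigma_1^2)+o(1)|\sigma|^2$.
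\end{proof}

\subsubsection{An approximate solution}

Fix $\phi_1,\phi_2$ as in Lemma \ref{lem:base}, and put
\[
g_i=\cL\phi_i+\tfrac12(\partial_i\phi_i)^2+DF_i(m).
\]
Let $Q$ be the $\cE$-orthogonal projection onto the complement of
$\operatorname{span}(\eta_1,\eta_2)$, and let $N=QH^4$.

A \emph{gain} is a finite sum $S=\sum_l\lambda_l\,\cE(\psi_l,\cdot)\,\psi_l$ with
$\lambda_l\in\R$ and $\psi_l$ smooth and real. Gains will serve as the Hessians of the
$v_i$. Given gains $S_1,S_2$, define
\[
Af=-\cL f+S_1M_1f+S_2M_2f,\qquad B_jf=\partial_j\phi_i\,\partial_jf+S_iM_jf.
\]
On pairs $\mathbf f=(f_1,f_2)$ with $Qf_k=f_k$, define
$(\mathbb A\mathbf f)_i=Q(Af_i+B_jf_j)$.

\begin{lemma}\label{lem:gain}
There are gains with $S_j\eta_j=g_i$, and an inner product
$(\cdot,\cdot)=\cE+\delta_0(\cdot,\cdot)_4$ on $H^4$ with $\delta_0>0$, such that
\[
(Af,f)\ge\kappa\|f\|_5^2\quad(f\in H^5),\qquad
(\mathbb A\mathbf f,\mathbf f)\ge\kappa\|\mathbf f\|_5^2\quad(\mathbf f\in(QH^5)^2).
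\]
Here the inner product is extended by continuity to $H^3\times H^5$.
\end{lemma}

\begin{proof}
Choose gains $S_j^0$ and $S_j^1$ with
\[
S_j^0\eta_j=g_i,\qquad S^1_j\eta_j=0,\qquad S_j^1\eta_i=p_j .
\]
The last two conditions are compatible with symmetry because $\cE(p_j,\eta_j)=0$.
Consider first the operators $S_j=S_j^0+\gamma_1S_j^1+\gamma_2Q$, which have infinite
rank.

Since $\cL-\Delta_m$ has order one,
$\cE(-\cL f,f)\ge\frac12\|f\|_2^2-C\|f\|_1^2$. The form
$\sum_j\cE(S_j^1M_jf,f)=\sum_j\cE_j(f,S_j^1f)$ is bounded on $H^1$. By Lemma
\ref{lem:base}(b) it is positive definite on $\ker Q$, so it is at least
$\kappa\|f\|_1^2-C\|Qf\|_1^2$. Using $M_1+M_2=I$, we obtain
\[
\cE(Af,f)\ge\tfrac12\|f\|_2^2+(\kappa\gamma_1-C)\|f\|_1^2
+(\gamma_2-C\gamma_1)\|Qf\|_1^2 .
\]
Fix $\gamma_1$ large. In $\cE(\mathbb A\mathbf f,\mathbf f)$, the coefficient of
$\gamma_2$ is
\[
\|f_1\|_1^2+\|f_2\|_1^2+\cE_2(f_2,f_1)+\cE_1(f_1,f_2)\ge\tfrac12\|\mathbf f\|_1^2,
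\]
and the other terms are at least $\frac14\|\mathbf f\|_2^2-C\|\mathbf f\|_1^2$. Thus, for
large $\gamma_2$, both forms dominate $\frac14\|\cdot\|_2^2$.

Now replace $\gamma_2Q$ in $S_j$ by $\gamma_2Q\Pi_nQ$, where $\Pi_n$ projects onto the
first $n$ eigenfunctions of $\Delta_m$. The $S_j$ become gains, and $S_j\eta_j=g_i$. Since
$\|(I-\Pi_n)Qf\|_1=o(1)\|f\|_2$, both forms dominate $\frac18\|\cdot\|_2^2$ for large
$n$.

Finally, $A$ and $\mathbb A$ differ from $-\Delta_m$ by bounded operators from $H^4$ to
$H^3$. By interpolation, their forms in $(\cdot,\cdot)_4$ dominate
$\frac12\|\cdot\|_5^2-C\|\cdot\|_2^2$. It remains to take $\delta_0$ small.
\end{proof}

From now on $H^4$ and $N$ carry this inner product, and $\|\cdot\|$ is the dual norm on
$H^{-4}$. Let $\cR:H^{-4}\to H^4$ be the Riesz map. Since the inner product is a function
of $\Delta_m$, the map $\cR$ sends $H^{-3}$ to $H^5$. When we complexify, the inner
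product becomes Hermitian, while $\la\cdot,\cdot\ra$ and $\cE$ stay bilinear. Lemma
\ref{lem:gain} then holds for the real parts of the forms.

Define smooth distributions $Y_k$ by $\la f,Y_k\ra=\cE(f,\eta_k)$. Let $\xi_1,\xi_2$ be
the basis of $\ker Q$ with $\la\xi_k,Y_l\ra=\delta_{kl}$. We use the coordinates
\begin{equation}\label{eq:coord}
\mu=m+y,\qquad y=z+\zeta_1Y_1+\zeta_2Y_2,\qquad\zeta_k=\la\xi_k,y\ra.
\end{equation}
The variable $z$ ranges over the annihilator of $\xi_1,\xi_2$, which we identify with the
dual of $N$. A differential splits as
\[
Dw=D_zw+\xi_1\partial_{\zeta_1}w+\xi_2\partial_{\zeta_2}w,\qquad D_zw\in N.
\]

If $S_i=\sum\lambda_l\,\cE(\psi_l,\cdot)\psi_l$, set
$P_iy=\sum\lambda_l\la\psi_l,y\ra\psi_l$. Then $\cE_k(P_iy,f)=\la S_iM_kf,y\ra$. Our
approximate solution is
\[
v_i^0=\la\phi_i,y\ra+\tfrac12\la P_iy,y\ra+\Gamma_i(y),
\]
where $\Gamma_i$ is a cubic form to be chosen. Let
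$E_i(y)=\cH_i(\mu,Dv_i^0,\alpha_j^{v^0})-c_i$ be the error. We expand it in $y$, using
$\int\cL f\,dm=0$ for all $f$.

The constant term is $\bar\ell_i(a^0)-c_i=0$. The linear term is
$\la g_i-S_j\eta_j,y\ra=0$. The quadratic term is $q_i(y)-\la D\Gamma_j(y),Y_j\ra$, where
$q_i$ has a smooth kernel and does not depend on $\Gamma_1,\Gamma_2$. It vanishes for the
choice
\[
\Gamma_j(y)=\int_0^{\zeta_j}q_i(y-\tau Y_j)\,d\tau .
\]
Thus $E_i$ contains no term of degree less than three.

Now let $v=v^0+w$ and $U_i=Dw_i$. Expanding \eqref{eq:master} gives
\begin{equation}\label{eq:w}
\partial_{\zeta_j}w_j+\la AU_i+B_jU_j,y\ra=E_i(y)+R_i(y)[U]
-\int\Big[\tfrac12(\partial_iU_i)^2+\partial_jU_i\,\partial_jU_j\Big]d(m+y).
\end{equation}
Here $R_i(y)[U]$ collects the terms that are linear in $U$ and have degree two or three
in $y$. Each has the form $\int q(y)\,\partial_kU_l\,dm$ or
$\la q(y)\,\partial_kU_l,y\ra$, where $q$ is a function-valued polynomial with a smooth
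kernel. The principal part of \eqref{eq:w} is
\[
(\mathsf Lw)_i=\partial_{\zeta_j}w_j+(\mathsf Kw)_i,\qquad
(\mathsf Kw)_i=\la(\mathbb AD_zw)_i,z\ra .
\]

\subsubsection{The exact solution}

Let $\e,\theta\in(0,1]$. We first solve \eqref{eq:w} on the totally real plane
\begin{equation}\label{eq:wick}
\zeta_1=\theta\e(s_1+\ii s_2),\qquad\zeta_2=\theta\e(s_1-\ii s_2),\qquad s\in\R^2,
\end{equation}
where $\partial_{\zeta_1}$ and $\partial_{\zeta_2}$ become
$(2\theta\e)^{-1}(\partial_{s_1}\mp\ii\partial_{s_2})$.

For a Hilbert space $V$, let $\sA(V)$ be the Banach space of series
\[
g(s,z)=\sum_{n\ge0}\la g_n(s),z^{\otimes n}\ra,\qquad
\|g\|_{\sA}=\sum_{n\ge0}\e^n\|g_n\|_{H^2(\T^2;V\otimes N^{\otimes n})}<\infty .
\]
The tensor products are Hilbertian, and $g_n$ is symmetric in its last $n$ factors. In
this paragraph the Sobolev spaces in $s$ and $x$ include the constants. We use two rules,
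with constants independent of $\e$.
\begin{itemize}
\item The pointwise product is bounded on $\sA(H^4)$ and on $\sA(\C)$. This follows from
the product inequalities in $H^2(\T^2)$ and $H^4(\T^2)$ for Hilbert-valued functions,
because symmetrization does not increase norms.
\item The map $g\mapsto\la g,z\ra$ from $\sA(H^4)$ to $\sA(\C)$ has norm at most $C\e$,
because it raises the degree by one.
\end{itemize}

We next define $\mathsf K$ on kernels. Write $|\cdot|$ for the norm of
$\C^2\otimes N^{\otimes n}$, and $|\cdot|_+$ for the norm with $H^5$ in the first factor
$N$. Let $\mathbb A_1$ be $\mathbb A$ acting on $\C^2$ and on that factor. We set
$(\mathsf Kw)_0=0$, and for $n\ge1$ we require
\begin{equation}\label{eq:K}
((\mathsf Kw)_n,\psi)=n\,(\mathbb A_1w_n,\psi)\qquad
\text{for all symmetric $\psi$ with $|\psi|_+<\infty$.}
\end{equation}
This agrees with the pointwise formula for $\mathsf K$ whenever $z\in H^{-3}$, and hence
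whenever $m+y$ is a measure. Indeed, let $f\in N$ represent $z$ on $N$. Then
$(\cdot,f)-z$ is a combination of $Y_1$ and $Y_2$, so $f\in H^5$, and we may take
$f^{\otimes n}$ in either component of $\psi$.

Let $\sX$ be the space of pairs $w$ of such series, modulo constants, for which
$\mathsf Kw$ exists and
\[
\|w\|_{\sX}=\|\nabla_\zeta w\|_{\sA}+\e\|D_zw\|_{\sA((H^5)^2)}+\|\mathsf Kw\|_{\sA}
<\infty .
\]
We also allow the $k$th component of $w$ to contain a constant multiple of $\zeta_k$. The
three quantities in the norm are still periodic in $s$.

\begin{lemma}\label{lem:lin}
The operator $\mathsf L:\sX\to\sA(\C^2)$ is bijective, and
$\|w\|_{\sX}\le C\|\mathsf Lw\|_{\sA}$ with $C$ independent of $\e$ and $\theta$.
\end{lemma}

\begin{proof}
The operator preserves the degree $n$ and the Fourier mode $e^{\ii k\cdot s}$. On each
such component, the equation $\mathsf Lw=g$ reads
\[
\ii\Sigma w+\mathsf Kw=g,\qquad
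\Sigma=\frac1{2\theta\e}\begin{pmatrix}0&k_1+\ii k_2\\k_1-\ii k_2&0\end{pmatrix}.
\]
The matrix $\Sigma$ is Hermitian and $\Sigma^2=\omega^2I$, where
$\omega=|k|/(2\theta\e)$.

Let $n\ge1$. Expand in an orthonormal basis of the last $n-1$ factors and apply Lemma
\ref{lem:gain}. This gives
\[
\operatorname{Re}(\mathbb A_1w,w)\ge\kappa|w|_+^2,\qquad
|(\mathbb A_1w,\psi)|\le C|w|_+|\psi|_+,
\]
uniformly in $n$. Since $\operatorname{Re}(\ii\Sigma w,w)=0$, the Lax--Milgram theorem
gives a unique symmetric solution, and $\kappa n|w|_+^2\le|g||w|$. Hence
$n|w|_+\le C|g|$. If $k\ne0$, testing with $\Sigma w/\omega$ gives
\[
\omega|w|^2\le|g||w|+Cn|w|_+^2\le C|g||w|.
\]
Together with the equation, this yields $\omega|w|+n|w|_++|\mathsf Kw|\le C|g|$.

For $n=0$ and $k\ne0$ we invert $\Sigma$. For $n=0$ and $k=0$ the solution has components
$w_j=g_i\zeta_j$. Finally, the kernel of $D_zw$ of degree $n-1$ is $n$ times the kernel
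of $w$ of degree $n$. The estimate follows from Plancherel's identity in $s$ and
summation in $n$.
\end{proof}

\begin{lemma}\label{lem:exact}
There are $\kappa_0,C>0$ with the following property for all small $\e$. Put
$r=\kappa_0\e$. On the complex ball $\|y\|<8r$ there is a holomorphic pair $w$, real for
real $y$, with $w(0)=0$ and $\|Dw\|_5\le C\e^2$. The pair $v=v^0+w$ solves
\eqref{eq:master} at every $\mu=m+y\in\cP$ in this ball.
\end{lemma}

\begin{proof}
\emph{Step 1: a periodic problem.} Let $\varsigma$ be smooth, odd and $2\pi$-periodic,
with $\varsigma(\tau)=\tau$ for $|\tau|\le1$. Wherever $y$ appears explicitly in
\eqref{eq:w}, substitute \eqref{eq:coord} and \eqref{eq:wick} with
$\tilde s=(\varsigma(s_1),\varsigma(s_2))$ in place of $s$. Write $U=U'+U''$ with
$U'=D_zw$. The equation becomes
\begin{equation}\label{eq:fix}
\mathsf Lw=E+\mathsf Rw-\mathsf B(w,w),
\end{equation}
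where $\mathsf B$ is the bilinear map given by the last integral in \eqref{eq:w}, and
\[
(\mathsf Rw)_i=R_i(y)[U]-\la AU_i'+B_jU_j',y-z\ra-\la AU_i''+B_jU_j'',y\ra .
\]

By the two rules, a homogeneous polynomial of degree $n$ in $y$ with a smooth kernel has
norm $O(\e^n)$. Assumption \ref{asm} and the expansion of $E$ therefore give
$\|E\|_{\sA}\le C\e^3$. The norm of $U$ in $\sA((H^5)^2)$ is at most
$C\e^{-1}\|w\|_{\sX}$. The three terms of $\mathsf Rw$ are bounded by $\|w\|_\sX$ times
$C\e$, $C\theta$ and $C\e$, respectively. For the second we use that the $Y_k$ are
smooth, and for the third that the $\xi_k$ are smooth. Thus
\[
\|\mathsf Rw\|_{\sA}\le C(\theta+\e)\|w\|_{\sX},\qquad
\|\mathsf B(w,w')\|_{\sA}\le C\e^{-2}\|w\|_{\sX}\|w'\|_{\sX},
\]
with $C$ independent of $\theta$ and $\e$. Fix $\theta$ small. By Lemma \ref{lem:lin},
for small $\e$ the map $w\mapsto\mathsf L^{-1}(E+\mathsf Rw-\mathsf B(w,w))$ is a
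contraction of the ball $\|w\|_{\sX}\le\e^{5/2}$. Its fixed point satisfies
$\|w\|_{\sX}\le C\e^3$.

\emph{Step 2: analyticity in $s$.} Let $\chi:\T^2\to[0,1]$ be smooth, supported in
$|s|<1/2$, and equal to one near $0$. For small $h\in\C^2$ put $\Psi_h(s)=s+\chi(s)h$.
Modify \eqref{eq:fix} by replacing $\tilde s$ with $\tilde s+\chi h$, and $\nabla_s$ with
$(D\Psi_h^\top)^{-1}\nabla_s$.

The modified equation depends holomorphically on $(h,w)$. The estimates of Step 1 persist,
with one additional linear term of norm at most $C|h|$. So there is $h_0>0$, independent
of $\e$, such that for $|h|<h_0$ it has a unique solution $w^h$ in the same ball. This
solution is holomorphic in $h$, and $\|w^h\|_{\sX}\le C\e^3$.

For real $h$, the map $\Psi_h$ is a diffeomorphism. The function $w\circ\Psi_h$ solves
the modified equation, and its norm is at most $C\e^3\le\e^{5/2}$. Hence
$w^h=w\circ\Psi_h$ in $\sX$. Evaluation at $s=0$ gives
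\[
(\nabla_\zeta w,D_zw,\mathsf Kw)(h,z)=(\nabla_\zeta w^h,D_zw^h,\mathsf Kw^h)(0,z).
\]
The right side is holomorphic for $|h|<h_0$ and $\|z\|_{N^*}<\e$. Therefore $w$ extends
holomorphically to this set, with $\|Dw\|_5\le C\e^2$. We normalize $w(0)=0$. For each
$z\in H^{-3}$, equation \eqref{eq:w} holds for small real $s$, and so for all complex
$|s|<h_0$. In the coordinates \eqref{eq:coord}, the domain contains a ball
$\|y\|<8\kappa_0\e$.

\emph{Step 3: reality.} Equation \eqref{eq:fix} is invariant under the isometry
$w\mapsto\overline{w(s_1,-s_2,\bar z)}$. By uniqueness and analytic continuation,
$w(s_1,s_2,z)=\overline{w(\bar s_1,-\bar s_2,\bar z)}$. Real $y$ corresponds to real $z$,
real $s_1$ and imaginary $s_2$, so $w$ is real there.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:1}}

Take $v$ from Lemma \ref{lem:exact} and $O=\{\mu\in\cP:\|\mu-m\|<r\}$. This gives (i). By
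Cauchy's estimates, $Dw$ is $C\e$-Lipschitz from the ball $\|y\|\le4r$ to $H^5$. In
particular, $\alpha^v$ is Lipschitz there.

Let $\mathcal X(\mu)=\cL_0^*\mu-\operatorname{div}(\alpha^v(\mu,\cdot)\mu)$ be the
closed-loop velocity. For $f\in H^5$,
\[
\la f,\mathcal X(\mu)\ra+\la Af,y\ra=-\sum_k\cE_k(D\Gamma_k+Dw_k,f)
-\sum_k\big\la\partial_k(Dv_k-\phi_k)\,\partial_kf,\,y\big\ra .
\]
The right side is $C\e\|f\|_5$-Lipschitz in $y$ on the ball of radius $4r$. At $y=0$ it
is at most $C\e^2\|f\|_1$ in modulus. Take $f=\cR(\mu-\mu')\in H^5$ and apply Lemma
\ref{lem:gain}. For small $\e$, and all $\mu,\mu'\in\cP$ in this ball, we get
\begin{equation}\label{eq:contract}
\big\la\cR(\mu-\mu'),\mathcal X(\mu)-\mathcal X(\mu')\big\ra\le-\kappa\|\mu-\mu'\|^2 .
\end{equation}
With $\mu'=m$, and $\e$ smaller if necessary, this gives
\begin{equation}\label{eq:inward}
\la\cR y,\mathcal X(\mu)\ra\le-\kappa\|y\|^2+C\e^2\|y\|<0\qquad
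\text{for }r/2\le\|y\|\le4r .
\end{equation}
Hence $O$ and the compact set $\{\mu\in\cP:\|y\|\le r/2\}$ are invariant. By
\eqref{eq:contract}, the flow contracts distances on them at rate $\kappa$. This proves
(ii) and (iii). \qed

\subsection{Global equilibria and the auxiliary game}

A solution on $O$ gives no control over deviations that leave $O$. The minmax values are
what is needed to deter them.

\begin{theorem}\label{thm:2}
Let Assumption \ref{asm} hold. Then
\begin{equation}\label{eq:int}
\operatorname{int}\mathcal C=\{c\in\R^2:\ c\text{ is strictly feasible and }c<\bar c\}.
\end{equation}
For each $c$ in this set, one can choose $O$, $v$ and $\mu^*_\infty$ as in Theorem
\ref{thm:1}, and a stable Nash equilibrium $\alpha^*$ with constants $c$, such that
\begin{itemize}
\item[(i)] $\alpha^*=\alpha^v$ on $O$, and the closed loop enters $O$ by a time that does
not depend on the initial law;
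\item[(ii)] every deviation against $\alpha^*_j$ satisfies $J_i^T\ge c_iT-C$ for all $T$,
with a single constant $C$;
\item[(iii)] from every $\mu_0\in O$, $\alpha^*$ is also a Nash equilibrium of the
auxiliary game: every deviation starting at $\mu_0$ satisfies
\[
\liminf_{T\to\infty}(J_i^T-c_iT)\ge v_i(\mu_0)-v_i(\mu_\infty^*),
\]
and along the closed loop $J_i^T-c_iT$ converges to the right side.
\end{itemize}
\end{theorem}

We prepare the proof with two lemmas. The first turns the inequality $c_i<\bar c_i$ into
a pointwise statement.

\begin{lemma}\label{lem:dual}
If $c_i<\bar c_i$, there are a feedback $\alpha_j$ and a real polynomial $\bar\Phi_i$ in
finitely many Fourier coefficients of $\mu$ such that
\[
\cH_i(\mu,D\bar\Phi_i(\mu),\alpha_j(\mu,\cdot))>c_i\qquad\text{for all }\mu\in\cP.
\]
\end{lemma}

\begin{proof}
Choose $\alpha_j$ against which every deviation has $\hat J_i>c_i$, and suppose that no
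such polynomial exists. For a probability $\Pi$ on $\cP$, the quantity
$\int\cH_i(\mu,D\Phi,\alpha_j)\,\Pi(d\mu)$ is concave in $\Phi$. It is affine and
continuous in $\Pi$, which ranges over a compact convex set. By the minimax theorem,
there is one $\Pi$ for which it is at most $c_i$ for all polynomials $\Phi$ of the stated
type. That is,
\[
\Lambda(\Phi):=\iint(\cL_0+\alpha_j\partial_j)D\Phi\,d\mu\,d\Pi
\le\frac12\iint(\partial_iD\Phi)^2d\mu\,d\Pi+d,\qquad d=c_i-\int F_i\,d\Pi .
\]
Scaling $\Phi$ shows that $d\ge0$ and
$\Lambda(\Phi)^2\le2d\iint(\partial_iD\Phi)^2d\mu\,d\Pi$. The Riesz theorem gives a Borel
function $\beta(\mu,x)$ with
\[
\frac12\iint\beta^2d\mu\,d\Pi\le d,\qquad
\iint(\cL_0+\beta\partial_i+\alpha_j\partial_j)D\Phi\,d\mu\,d\Pi=0\quad\text{for all }\Phi.
\]

We use the stationary case of the superposition principle \cite[Theorem 7.1]{AT}. Let
$\Pi$ be a probability on $\R^\infty$, and let $V$ be a Borel vector field with
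$\Pi$-integrable components. If $\int V\cdot\nabla\Phi\,d\Pi=0$ for all smooth
cylindrical $\Phi$, then there is a probability on integral curves of $V$ over $[0,1]$
whose time marginals all equal $\Pi$.

Embed $\cP$ in $\R^\infty$ by its real Fourier coefficients. The hypothesis holds because
polynomials are $C^1$-dense on compact sets. Gluing copies of the resulting probability
at integer times gives a random deviation, with control $\beta(\mu_t,\cdot)$, whose law
is invariant under the unit time shift. By Birkhoff's theorem,
\[
\mathbb E\hat J_i=\frac12\iint\beta^2d\mu\,d\Pi+\int F_i\,d\Pi\le c_i .
\]
This contradicts the choice of $\alpha_j$.
\end{proof}

Now let $c<\bar c$ be strictly feasible. We keep the notation of Section \ref{sec:local},
in particular $y=\mu-m$.

\begin{lemma}\label{lem:glue}
For small $\e$, there are $C^1$ functions $\Phi_1,\Phi_2$ on $\cP$ such that
$\Phi_i-v_i$ is constant on $\{\|y\|\le3r\}$ and, at every $\mu\in\cP$,
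\begin{itemize}
\item[(a)] $\partial_{12}D\Phi_1(\mu)$ and $\partial_{12}D\Phi_2(\mu)$ are linearly
independent;
\item[(b)] for $i=1,2$ there is a smooth $a_j$ with $\cH_i(\mu,D\Phi_i(\mu),a_j)>c_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\bar\Phi_1,\bar\Phi_2$ from Lemma \ref{lem:dual}. Choose distinct integers
$n_1,n_2$, larger than all frequencies occurring in them, such that the functions
$\cos n_i(x_1+x_2)$ are independent modulo the span of
$\partial_{12}\phi_1,\partial_{12}\phi_2$. Add $\tau\int\cos n_i(x_1+x_2)\,d\mu$ to
$\bar\Phi_i$.

For small $\tau\ne0$ the inequality of Lemma \ref{lem:dual} persists. Mollifying
$\alpha_j(\mu,\cdot)$ gives (b) for $\bar\Phi$, and the new frequencies give (a) for
$\bar\Phi$. Moreover, the four functions $\partial_{12}\phi_k$ and
$\partial_{12}D\bar\Phi_k(m)$, $k=1,2$, are independent for small $\tau\neq0$. Indeed,
their Gram determinant is a polynomial in $\tau$, and its leading coefficient is nonzero
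by Lemma \ref{lem:base}(a). Fix such a $\tau$.

Given $\delta>0$, take a smooth $\chi_1:[0,\infty)\to[0,1]$ that equals one near $0$,
vanishes on $[\delta,\infty)$, and satisfies $|t\chi_1'(t)|\le\delta$. Take a smooth
$\chi_2$ that equals one on $[0,3]$ and vanishes on $[4,\infty)$. Let $\e$ be so small
that $\chi_1=1$ on $[0,4r]$, and set
\[
\Phi_i=\bar\Phi_i+\chi_1(\|y\|)\big[\bar\Phi_i(m)+\la\phi_i,y\ra-\bar\Phi_i\big]
+\chi_2(\|y\|/r)\big[v_i-\la\phi_i,y\ra\big].
\]
Only the region $\|y\|\le\delta$ needs to be checked. There,
\[
D\Phi_i=(1-\chi_1)D\bar\Phi_i(m)+\chi_1\phi_i+O(\delta+\e)\quad\text{in }H^4 .
\]
For every value of $\chi_1$ in $[0,1]$, the two leading terms have independent mixed
derivatives. By compactness, (a) holds for small $\delta$ and $\e$. Since $m$ has full
support and $\mu$ is close to $m$, we also get $\int(\partial_jD\Phi_i)^2d\mu>0$. A large
multiple of a smooth approximation of $\partial_jD\Phi_i$ then gives (b).
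\end{proof}

\subsubsection{Proof of Theorem \ref{thm:2}}

\emph{Step 1: a control at each law.} We claim that for each $\mu$ with $\|y\|\ge r$
there is a smooth vector field $a$ such that
\begin{align}
&\cH_i(\mu,D\Phi_i(\mu),a_j)>c_i,\qquad i=1,2,\label{eq:c1}\\
&\int(\cL_0+a\cdot\nabla)\cR y\,d\mu<0\qquad\text{if }\|y\|\le2r,\label{eq:c2}\\
&\int\operatorname{div}_m(a-a^0)\,d\mu>0 .\label{eq:c3}
\end{align}
The first condition deters deviations, and the other two drive the law into $O$.

We first satisfy \eqref{eq:c1} and \eqref{eq:c2}. If $\|y\|>2r$, use Lemma
\ref{lem:glue}(b). If $\|y\|\le2r$, then $\alpha^v(\mu,\cdot)$ gives equality in
\eqref{eq:c1}, and it satisfies \eqref{eq:c2} by \eqref{eq:inward}. Move it slightly
toward the field from Lemma \ref{lem:glue}(b), and mollify.

To obtain \eqref{eq:c3}, it suffices to add a large multiple of a smooth field $h$ with
\[
\int h_j\,\partial_jD\Phi_i\,d\mu=0\ \ (i=1,2),\qquad
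\int h\cdot\nabla\cR y\,d\mu\le0,\qquad\int\operatorname{div}_mh\,d\mu>0 .
\]
Suppose that there is no such $h$. Farkas' lemma gives $\lambda_1,\lambda_2\in\R$ and
$\lambda_3\ge0$ such that the measure $\rho=\mu/m$ satisfies
\[
\nabla\rho=\rho\,\Omega,\qquad
\Omega=(\lambda_2\partial_1D\Phi_2,\ \lambda_1\partial_2D\Phi_1)-\lambda_3\nabla\cR y,
\]
in distributions. The field $\Omega$ is $C^1$. So $\rho$ has bounded variation, and
repeated Sobolev embedding shows that $\rho\in C^1$. It cannot vanish anywhere, since it
solves a linear ordinary differential equation along each line and is not identically
zero. Hence $\Omega=\nabla\log\rho$.

Taking the curl gives $\lambda_1\partial_{12}D\Phi_1=\lambda_2\partial_{12}D\Phi_2$. By
Lemma \ref{lem:glue}(a), $\lambda_1=\lambda_2=0$. Thus $\log\rho+\lambda_3\cR y$ is
constant. Pairing with $y\ne0$ gives
\[
0<\int(\rho-1)\log\rho\,dm=-\lambda_3\|y\|^2\le0 .
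\]
This contradiction proves the claim.

\emph{Step 2: the feedback.} For fixed $a$, conditions \eqref{eq:c1}--\eqref{eq:c3} are
open in $\mu$. For fixed $\mu$, they are convex in $a$. A finite Lipschitz partition of
unity on the compact set $\{\mu\in\cP:\|y\|\ge r\}$ therefore gives a Lipschitz field
$\hat\alpha(\mu,x)$, smooth in $x$, that satisfies them at every point of this set.

Let $\chi_0=\min\{1,(2-\|y\|/r)^+\}$, and define the pair of feedbacks
\[
\alpha^*=\chi_0\,\alpha^v+(1-\chi_0)\,\hat\alpha .
\]
By \eqref{eq:master}, \eqref{eq:c1} and compactness,
\begin{equation}\label{eq:sub}
\cH_i(\mu,D\Phi_i,\alpha_j^*)\ge c_i+\kappa(1-\chi_0)\qquad\text{on }\cP .
\end{equation}

\emph{Step 3: global attraction.} As long as $\|y\|\ge2r$, the closed loop is driven by
$\hat\alpha$, and $\rho_t=\mu_t/m$ is smooth and positive for $t>0$. Since $m$ is
invariant for $\cL$,
\[
\frac d{dt}\int\log\rho_t\,d\mu_t=-\int|\nabla\log\rho_t|^2d\mu_t
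-\int\operatorname{div}_m(\hat\alpha-a^0)\,d\mu_t\le-\kappa\int\log\rho_t\,d\mu_t .
\]
The inequality uses \eqref{eq:c3} and the logarithmic Sobolev inequality for $m$. The
drift is bounded, so the density at time $1$ is bounded independently of $\mu_0$. By
Pinsker's inequality, the law reaches $\{\|y\|\le2r\}$ in bounded time.

On the compact set $\{r\le\|y\|\le2r\}$, \eqref{eq:inward} and \eqref{eq:c2} give
$\frac d{dt}\|y\|^2\le-\kappa$. This proves (i). By Theorem \ref{thm:1}, the closed loop
converges to $\mu_\infty^*$ from every initial law.

\emph{Step 4: verification.} Along the closed loop from $\mu_0\in O$, \eqref{eq:chain}
and \eqref{eq:master} give
\[
J_i^T-c_iT=v_i(\mu_0)-v_i(\mu_T).
\]
This proves the last assertion of (iii). With Step 3, it also shows that the ergodic
costs equal $c$ from every initial law.

For a deviation, \eqref{eq:chain} and \eqref{eq:sub} give
\begin{equation}\label{eq:dev}
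J_i^T-c_iT\ge\Phi_i(\mu_0)-\Phi_i(\mu_T)+\int_0^T\sigma_t\,dt,\qquad
\sigma_t=\kappa(1-\chi_0)+\frac12\int(\beta_t+\partial_iD\Phi_i)^2d\mu_t .
\end{equation}
Since $\Phi_i$ is bounded, (ii) follows. Hence $\alpha^*$ is a stable Nash equilibrium
with constants $c$.

If $\int_0^\infty\sigma_t\,dt=\infty$, the inequality in (iii) is immediate. Suppose that
the integral is finite. Where $\chi_0>0$ we have $-\partial_iD\Phi_i=\alpha_i^v$.
Therefore the velocity of the deviation differs from $\chi_0\mathcal X(\mu_t)$ by at most
$C(\sigma_t+\sqrt{\sigma_t})$ in $H^{-4}$. By \eqref{eq:contract}, the bounded function
$\varphi(t)=\|\mu_t-\mu_\infty^*\|^2$ satisfies
\[
\varphi'\le-\kappa\varphi+C(\sigma_t+\sqrt{\sigma_t}).
\]
The forcing lies in $L^1+L^2$, so $\varphi(t)\to0$. Letting $T\to\infty$ in
\eqref{eq:dev} proves (iii).

\emph{Step 5: the converse.} The right side of \eqref{eq:int} is open, and we have shown
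that it lies in $\mathcal C$. Now let $c\in\mathcal C$, with equilibrium $\alpha^*$. Then
$c\le\bar c$ by the definition of $\bar c$. The limit law $\mu^*_\infty$ is invariant, so
$c=\bar\ell(a)$ for $a=\alpha^*(\mu^*_\infty,\cdot)$. Mollifying $a$ shows that every
$c'>c$ is strictly feasible. If $c$ is an interior point, apply these two facts to
$c+(\delta,\delta)$ and $c-(\delta,\delta)$ for small $\delta>0$. This proves
\eqref{eq:int}. \qed

\section{Explicit Models}\label{sec:examples}

\subsection{Mean-field costs in each player's own marginal}

The introductory model of \cite{SWXZ} has no drift. Its cost is a function of the state
plus a function of the player's own marginal. On the torus this corresponds to
\begin{equation}\label{eq:own}
b=0,\qquad F_i(\mu)=\int f_i\,d\mu+G_i(\mu^i),
\end{equation}
where $f_i$ is smooth, $\mu^i$ is the $i$th marginal, and $G_i$ is an analytic function
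of finitely many polynomials in $\mu^i$. Write $\bar f_i(x_i)=\max_{x_j}f_i(x)$ and
$I(\nu)=\int_\T(\nu')^2/\nu$.

\begin{proposition}\label{prop:1}
For the model \eqref{eq:own},
\begin{equation}\label{eq:minmax}
\bar c_i=\inf_\nu\Big\{\tfrac12I(\nu)+\int\bar f_i\,d\nu+G_i(\nu)\Big\},
\end{equation}
where $\nu$ ranges over smooth positive probability densities on $\T$. The set
$\mathcal C$ has nonempty interior if and only if $\partial_2f_1\not\equiv0$ and
$\partial_1f_2\not\equiv0$.
\end{proposition}

\begin{remark}
The case $G_1=G_2=0$ is included. Thus law-dependent feedback can produce an open set of
ergodic constants even when the data contain no mean-field term.
\end{remark}

\begin{proof}
Take $i=1$. Against any feedback, the control $(\log\nu)'(x_1)$ keeps the first marginal
equal to $\nu$. This proves $\le$ in \eqref{eq:minmax}.

For the reverse inequality, fix $\delta\in(0,1/2)$. Choose a smooth $g:\T\to\T$ such that
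$f^g(x_1)=f_1(x_1,g(x_1))$ satisfies $\int(\bar f_1-f^g)\,dx_1\le\delta$. For
$\delta'>0$, choose a smooth function $\Theta$ on $\T$ whose only critical points are $0$
and $\pi$, with
\[
|\Theta'|\le\delta',\qquad\Theta''(0)\ge-\delta',\qquad\Theta''(\pi)\ge1/\delta'.
\]
Put $\vartheta(x)=\Theta(x_2-g(x_1))$. Where $\partial_2\vartheta=0$ we have
$\Delta\vartheta=(1+g'^2)\Theta''$. Taking $\delta'$ small and then $K$ large, we obtain
\[
|\partial_1\vartheta|\le\delta,\qquad
\Delta\vartheta+K(\partial_2\vartheta)^2+f_1\ge f^g-\delta\qquad\text{on }\T^2 .
\]

Let $\varrho$ be a smooth, even, strictly positive mollifier. Choose it so that
convolution with $\varrho$ changes $\int f^gd\mu^1+G_1(\mu^1)$ by at most $\delta$ for
every $\mu$. Put $\nu=\varrho*\mu^1$ and
$\Phi(\mu)=\int\vartheta\,d\mu-\int\nu\log\nu$. Then $D\Phi=\vartheta+u(x_1)$ with
$u=-\varrho*\log\nu$. Integration by parts gives $\int u''d\mu^1=I(\nu)$, and Jensen's
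inequality gives $\int(u')^2d\mu^1\le I(\nu)$. Consequently,
\[
\cH_1(\mu,D\Phi,K\partial_2\vartheta)\ge\frac{1-\delta}2I(\nu)+\int f^gd\nu+G_1(\nu)
-3\delta .
\]
By \eqref{eq:chain}, $\bar c_1$ is at least the infimum of the right side over $\nu$.
Only densities with $I(\nu)\le C$ matter in this infimum, and these are uniformly
bounded. Letting $\delta\to0$ proves \eqref{eq:minmax}.

Suppose that $\partial_2f_1\not\equiv0$ and $\partial_1f_2\not\equiv0$. By the direct
method, the infimum in \eqref{eq:minmax} is attained at some $\nu_i=\psi_i^2$, with
$\psi_i\ge0$ and $\psi_i'\in L^2$. The Euler--Lagrange equation has the form
$\psi_i''=V_i\psi_i$ with $V_i$ continuous, so $\psi_i>0$. The control
$a_i=(\log\nu_i)'(x_i)$ has costs
\[
\bar\ell_i(a)=\bar c_i-\int(\bar f_i-f_i)\,d(\nu_1\otimes\nu_2)<\bar c_i .
\]
After mollifying $a$, we see that the set \eqref{eq:int} is nonempty.

Suppose instead that $\partial_2f_1\equiv0$. Let $a$ be smooth, and let $\nu$ be the
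first marginal of $m^a$. Testing the stationary equation with $\log\nu(x_1)$ gives
$I(\nu)=\int a_1(\log\nu)'\,dm^a$. Hence $I(\nu)\le\int a_1^2\,dm^a$ and
$\bar\ell_1(a)\ge\bar c_1$. So the set \eqref{eq:int} is empty. The case
$\partial_1f_2\equiv0$ is symmetric.
\end{proof}

\subsection{An example with global solutions}

One might hope that stability selects the constants once the Master equations are required
to hold at every law. The following example, in the Euclidean setting of \cite{SWXZ},
shows that this also fails. It reduces to a scalar game with conflicting interests, a
situation in which multiple solutions were found in \cite{BP}.

\begin{proposition}\label{prop:2}
On $\R^2$, let $dX_t=(\alpha_t-X_t)\,dt+dW_t$, and let player $i$ have running cost
$x_j+\frac12a_i^2$. For every sufficiently small $c\in\R^2$, the Master equations have a
smooth solution on all of $\cP_2(\R^2)$ with constants $c$. Its feedback is bounded and
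Lipschitz, and its closed loop converges in $\mathbb W_2$ to one Gaussian law from every
initial law.
\end{proposition}

\begin{proof}
Let $\bar x$ be the mean of $\mu$, and let $z=\bar x_1-\bar x_2$. We try
\[
v_1=\bar x_2-\int_0^za_1(\tau)\,d\tau,\qquad v_2=\bar x_1+\int_0^za_2(\tau)\,d\tau .
\]
The gradients of the flat derivatives are $(-a_1,1+a_1)$ and $(1+a_2,-a_2)$. So the
minimizing feedback is $a(z)$, and the Master equations reduce to
\[
\begin{pmatrix}z&1\\1&-z\end{pmatrix}a
+\begin{pmatrix}a_1a_2-\frac12a_1^2\\a_1a_2-\frac12a_2^2\end{pmatrix}=c .
\]
The square of the matrix is $(1+z^2)I$, so its inverse has norm at most one for all $z$.
For small $c$, the contraction principle gives a smooth solution on $\R$ with
$|a|\le2|c|$. Differentiating the equation gives $|a'|\le4|c|$.

For small $c$, the equation $\dot{\bar x}=-\bar x+a(\bar x_1-\bar x_2)$ for the mean
therefore generates a strict contraction. The centered state is an Ornstein--Uhlenbeck
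process. The convergence follows.
\end{proof}

By the verification argument of \cite[Proposition 1]{SWXZ}, each of these feedbacks is a
Nash equilibrium in the sense of that paper, with ergodic constants $c$.

\section{Conclusion}\label{sec:conclusion}

For the model \eqref{eq:X} with analytic costs, the Master equations have local
stabilizing solutions for all strictly feasible constants. When the constants are
strictly below the minmax values, these solutions describe the long-run play of a
globally stable Nash equilibrium. The counterpart of the single constant in the scalar
cell problem is therefore a set of constants, whose interior is given by \eqref{eq:int}.

Three questions remain open. First, we have not decided which boundary points belong to
$\mathcal C$, or whether $\mathcal C$ is nonempty when \eqref{eq:int} is empty. Second,
outside a neighbourhood of the invariant law we obtain only the inequalities
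\eqref{eq:sub}. We do not know which constants admit global classical solutions on the
torus. Third, Lemma \ref{lem:lin} relies on there being exactly two players, and three or
more would require a different argument.

\begin{thebibliography}{99}\small
\bibitem{AT} L.~Ambrosio and D.~Trevisan. Well-posedness of Lagrangian flows and
continuity equations in metric measure spaces. \emph{Anal. PDE} 7, 2014.
\bibitem{An} S.~Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh
Sect. A} 115, 1990.
\bibitem{Ar} Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Anal.} 7,
1983.
\bibitem{BJ} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike
properties of linear-quadratic mean field control problems with common noise.
arXiv:2601.07815.
\bibitem{BHL} A.~Bensoussan, T.~Huang, and M.~Lauri\`ere. Mean field control and mean
field game models with several populations. arXiv:1810.00783.
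\bibitem{BP} A.~Bressan and F.~S. Priuli. Infinite horizon noncooperative differential
games. \emph{J. Differential Equations} 227, 2006.
\bibitem{BCR} R.~Buckdahn, P.~Cardaliaguet, and C.~Rainer. Nash equilibrium payoffs for
nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.} 43, 2004.
\bibitem{CM} P.~Cardaliaguet and M.~Masoero. Weak KAM theory for potential MFG.
\emph{J. Differential Equations} 268, 2020.
\bibitem{CR} P.~Cardaliaguet and C.~Rainer. An example of multiple mean field limits in
ergodic differential games. arXiv:1907.09785.
\bibitem{DJS} S.~Daudin, J.~Jackson, and B.~Seeger. Well-posedness of Hamilton--Jacobi
equations in the Wasserstein space: non-convex Hamiltonians and common noise.
arXiv:2312.02324.
\bibitem{EPS} J.~Escher, J.~Pr\"uss, and G.~Simonett. A new approach to the regularity of
solutions for parabolic equations. In \emph{Evolution Equations}, Dekker, 2003.
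\bibitem{Ga} P.~R. Garabedian. \emph{Partial Differential Equations}. Wiley, 1964.
\bibitem{JW} N.~Jaakkola and F.~Wagener. Markov-perfect equilibria in differential games,
with an application to climate policy. \emph{Rev. Econ. Stud.}, to appear.
\bibitem{LL} G.~Lambrecht and M.~Lauri\`ere. Discrete-time mean field type games:
probabilistic setup. arXiv:2512.24313.
\bibitem{LPV} P.-L. Lions, G.~Papanicolaou, and S.~R.~S. Varadhan. Homogenization of
Hamilton--Jacobi equations. Unpublished, 1987.
\bibitem{Ro} C.~Rowat. Non-linear strategies in a linear quadratic differential game.
\emph{J. Econom. Dynam. Control} 31, 2007.
\bibitem{SWXZ} Q.~Song, G.~Wang, Z.~Q. Xu, and C.~Zhu. Ergodic McKean--Vlasov games:
verification theorems and linear-quadratic applications. arXiv preprint, 2025.
\bibitem{TM} S.~Tsutsui and K.~Mino. Nonlinear strategies in dynamic duopolistic
competition with sticky prices. \emph{J. Econom. Theory} 52, 1990.
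\end{thebibliography}

\end{document}
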